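# Estimating Distances on Statistical Manifolds by Pooling Unknown Neighbors

Claude

*Autonomous unpublished manuscript*

## Abstract

Learning a statistical manifold requires the distances between $N$ distributions, each observed through $m$ independent draws. We consider distributions on the line with densities relative to an atomless reference distribution, from which a sufficiently large independent sample is available. We construct vectors whose $L_2$ and $L_1$ distances estimate all Hellinger and total variation distances. The error bound is that of pooling each sample with the samples of its true nearest neighbors, plus a term of order $\sqrt{\log N/m}$. Strong consistency follows with no condition linking the number of bins to $m$. For distributions spread evenly over a $d$-dimensional manifold, with root densities of smoothness $s\le1$, we find the minimax rate of the largest error, including logarithms, when $N\ge m^{(d+1/s)/2}$ or $N$ is at most a smaller fixed power of $m$. These estimators take exponential time. On the same manifolds, an algorithm whose cost is linear in $N$ comes within a logarithmic factor of the minimax rate.

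## 1 Introduction

In many applications an observational unit, such as a household or a patient, is best described by a probability distribution. Manifold learning on such data begins with the distances between the units. Cheng, Panagiotelis and Hyndman (2021) cut the line into $T$ cells of equal reference mass and represent each unit by its cell frequencies. Their estimates of Hellinger and total variation distance are then Euclidean and Manhattan distances, so fast nearest neighbor searches apply. Their main theorem states that both estimates are strongly consistent for a fixed pair of units. It gives no rate. Its proof also fixes $T$ before the sample size $m$ grows, and the conclusion can fail if $T/m\to\infty$ (Section 2.1).

Much more is known about two samples. Estimators on data-dependent partitions were studied by Lugosi and Nobel (1996), Wang et al. (2005) and Silva and Narayanan (2010), and Stein and de Frutos (2026) give finite-sample bounds for a related rank estimator. On finite alphabets, the best estimators gain a logarithmic factor in effective sample size over plugging in (Valiant and Valiant 2011; Han et al. 2016; Jiao et al. 2018), a phenomenon that goes back to Lepski et al. (1999). None of these methods uses the fact that, on a densely sampled manifold, many other units resemble the two being compared.

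The difficulty is that we do not know which units these are. Blanchard et al. (2024) estimate many mean vectors by averaging over estimated neighbors, but the resolution of their neighbor tests depends on the ambient effective dimension. Learning from untrusted batches (Qiao and Valiant 2018; Das et al. 2023) concerns a target shared by an unknown fraction of the sources. Huang et al. (2026) denoise distances by averaging over clusters, given a separate noisy observation for each pair.

Our main contribution is a replacement for the consistency theorem that uses all $N$ units and keeps the partition and the vector form. Theorem 1 bounds every pairwise error in terms of the true nearest neighbor distances, with no smoothness or manifold assumption. For evenly sampled $d$-dimensional manifolds with smoothness $s\le1$, Theorems 3 and 4 show that the minimax rate of the largest error is
$$
\begin{cases}
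\min\{(m\log m)^{-s/(2s+1)},\ (Nm\log m)^{-s/((d+2)s+1)}\}, & N\le m^{\alpha},\ \alpha<(d+1/s)/2\text{ fixed},\\
\min\{1,\sqrt{\log N/m}\}, & N\ge m^{(d+1/s)/2}.
\end{cases}
$$
On the same class, no two-sample method can beat $(m\log m)^{-s/(2s+1)}$. For example, if $s=d=1$ and $N=m$, pooling improves $(m\log m)^{-1/3}$ to $\sqrt{\log m/m}$.

Several of our tools are borrowed. We combine the soft-Bayes update (Orseau et al. 2017) with mixing of past posteriors (Bousquet and Warmuth 2002), which Koolen et al. (2012) connect to multitask prediction, and we average predictions as in Yang and Barron (1999). We also use spectral projection (Vempala and Wang 2004), navigating nets (Krauthgamer and Lee 2004), deconvolution kernels (Stefanski and Carroll 1990), the test statistic of Suresh (2021) and the selection rule of Birgé (2006).

Section 2 defines the estimator and proves its convergence. Section 3 gives two algorithms for evenly sampled manifolds, one fast and one rate-optimal. Section 4 proves the lower bounds, and Section 5 lists what remains open.

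## 2 Distance estimation with unknown neighbors

### 2.1 Pooled estimator of Hellinger and total variation distance

Let $R$ be an atomless probability measure on $\mathbb R$, and let $P_1,\dots,P_N\ll R$ with $N\ge2$. We observe $m\ge8$ i.i.d. draws from each $P_i$ and $lT-1$ i.i.d. draws from $R$, where $l,T\ge2$. All samples are independent. If the units have unequal sample sizes, $m$ is the smallest. Every $l$th order statistic of the reference sample is a cut point, giving cells $I_1,\dots,I_T$. Put $p_i=(P_i(I_t))_{t\le T}$.

Operations on vectors are coordinatewise, and $h(p,q)=\|\sqrt p-\sqrt q\|_2$. Given probability vectors $\hat p_i$, we estimate the Hellinger distance $H(P_i,P_j)$ and the total variation distance $TV(P_i,P_j)$ by
$$
\hat H_{ij}=h(\hat p_i,\hat p_j)/\sqrt2,\qquad \widehat{TV}_{ij}=\|\hat p_i-\hat p_j\|_1/2. \tag{1}
$$

Cheng et al. take $\hat p_i$ to be the cell frequencies. If $P_1=P_2=R$ and the two samples have counts $s_t,s'_t$, this choice gives
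$$
E(1-\hat H_{12}^2)\le m^{-1}E\sum_t s_ts'_t=m\,E\sum_tR(I_t)^2\le 2m/T .
$$
Thus the estimate of a zero distance tends to one when $T/m\to\infty$.

We use the following procedure instead. Its inputs are a prior $\pi$ on finitely many probability vectors $\theta$ and $n$ fresh observations per unit.

**Procedure Mix.** Visit the units in order. For unit $j$, start from the weights $v=(\pi+v_1+\dots+v_{j-1})/j$. Before each observation, record the prediction $f=\sum_\theta v(\theta)\theta$. If the observation falls in cell $t$, multiply each $v(\theta)$ by $(f_t+\theta_t)/(2f_t)$, with $0/0=1$. This preserves the total weight. Call the final weights $v_j$, and output the average $q_j$ of the $n$ predictions.

For $D\le T$, group the cells into $D$ consecutive blocks of $\lfloor T/D\rfloor$ or $\lceil T/D\rceil$ cells. Let $U_D$ have the normalized block indicators as columns, and let $\Pi_D=U_DU_D'$. Write $\Psi(y)=y^2/\|y\|^2$, with $\Psi(0)$ uniform.

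Our estimator starts from uniform vectors $q_j^0$. For $k=1,\dots,J$, where $J=\lfloor\log_2m\rfloor-2$, it runs Mix with $n=2^k$ to obtain $q_1^k,\dots,q_N^k$. The prior at stage $k$ is the law of
$$
\Psi\Big(\Pi_D\sqrt{q_j^{k-1}}+U_Dz/\sqrt{K2^k}\Big). \tag{2}
$$
Here $j$ and $K$ are uniform on $\{1,\dots,N\}$, and $D\le T$ has probability proportional to $2^{-D}$, all independently. Given these, $z\in\{-Nm,\dots,Nm\}^D$ has probability proportional to $e^{-\|z\|^2/64}$.

At least $m/2$ observations per unit remain. We obtain $\hat p_i$ by running Mix on those of unit $i$ alone, with the uniform prior on $q_1^J,\dots,q_N^J$.

### 2.2 Proof of convergence

Applying the distribution function of $R$ to all data preserves the distances and, almost surely, the cell counts. We therefore take $R$ uniform on $[0,1]$. With $f_i=\sqrt{dP_i/dR}$, define
$$
\omega_i(u)^2=\sup_{0\le v\le \min(u,1)}\int_0^{1-v}\{f_i(y+v)-f_i(y)\}^2dy .
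$$
Then $\omega_i(u)\to0$ as $u\to0$, and $\omega_i(ku)\le k\omega_i(u)$ for positive integers $k$. Let $\rho_i(K)$ be the $K$th smallest of $H(P_i,P_1),\dots,H(P_i,P_N)$, so that $\rho_i(1)=0$. Put
$$
P_i^I=\sum_tp_{it}R(\cdot\mid I_t),\qquad \hat P_i=\sum_t\hat p_{it}R(\cdot\mid I_t).
$$

In this section $c,C$ are positive absolute constants. We use freely that $h^2$ is jointly convex, that binning does not increase $H$, and that $TV\le\sqrt2H$. For probability vectors $p,q$ and $\|u\|_\infty\le1$, we also have
$$
h(\Psi(y),p)\le2\|y-\sqrt p\|,\qquad \Big|\sum(p-q)u\Big|\le h^2(p,q)+2h(p,q)\Big(\sum qu^2\Big)^{1/2}. \tag{3}
$$
The first follows from the triangle inequality, and the second from $p-q=(\sqrt p-\sqrt q)^2+2\sqrt q(\sqrt p-\sqrt q)$.

We need two lemmas. The first shows that Mix does well on any given set of units without being told the set.

**Lemma 1.** *Fix a set $S$ of $K$ units, a vector $\theta$ with $\pi(\theta)>0$, and $x>0$. With probability at least $1-e^{-x}$,*
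$$
\frac1K\sum_{j\in S}h^2(p_j,q_j)\le\frac{48}K\sum_{j\in S}h^2(p_j,\theta)+\frac{8\{\log(1/\pi(\theta))+x\}}{Kn}+\frac{8\log N}{n}.
$$
*The last term is absent when Mix is run on one unit.*

*Proof.* For a prediction $f$, put $u=(f-\theta)/(f+\theta)$, with $0/0=0$, and $\Delta=\sum(f+\theta)u^2$. Then $\sum\theta u=-\Delta/2$ and $\Delta\ge h^2(f,\theta)\ge h^2(p_j,f)/2-h^2(p_j,\theta)$. By (3),
$$
\sum p_ju\le h^2(p_j,\theta)+2h(p_j,\theta)\sqrt\Delta-\Delta/2\le6h^2(p_j,\theta)-h^2(p_j,f)/8 .
$$
Hence the running product, over the observations from units in $S$, of
$$
(1+u_t)\exp\{h^2(p_j,f)/8-6h^2(p_j,\theta)\}
$$
is a nonnegative supermartingale, where $t$ is the observed cell. Its final value is at most $e^x$ with probability at least $1-e^{-x}$.

Each update divides $v(\theta)$ by $1+u_t$. Each unit starts from weights at least $\pi/N$ and at least $v_k/N$ for every earlier unit $k$. Chaining these bounds along $S$, and using $v(\theta)\le1$, gives $\prod(1+u_t)\ge\pi(\theta)N^{-K}$. Now take logarithms and use convexity of $h^2$. ∎

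The second lemma controls the random partition.

**Lemma 2.** *Fix $i$, $D\le T$ and $x\ge1$. With probability at least $1-2e^{-x}$,*
$$
H^2(P_i,P_i^I)+\|\sqrt{p_i}-\Pi_D\sqrt{p_i}\|^2\le C\Big\{\omega_i(1/D)^2+\frac1l+\frac{Dx}{lT}\Big\}.
$$

*Proof.* Drop the index $i$ and put $\nu=lT/D$. Each block is an interval $B$ made of between $\nu/2$ and $2\nu$ uniform spacings. Call it regular if $1/(16D)\le|B|\le16/D$.

If a point $y$ lies in a shorter block, at least $\nu/2$ reference points lie within $1/(16D)$ of $y$, against a mean of at most $\nu/8$. If $y$ lies in a longer block, an interval of length $8/D$ in $[0,1]$ with endpoint $y$ holds at most $2\nu$ reference points, against a mean of at least $4\nu$. By Chernoff's bound, these events have total probability at most $3e^{-c\nu}$. By Fubini's theorem and Markov's inequality, with probability at least $1-e^{-x}$ the irregular blocks have $P$-mass at most $\min(1,3e^{x-c\nu})\le Cx/\nu$.

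Let $\bar P$ be the histogram of $P$ on the blocks. Since $\int_Bf\le\sqrt{P(B)|B|}$, the contribution of $B$ to $H^2(P,\bar P)$ is
$$
P(B)-\sqrt{\frac{P(B)}{|B|}}\int_Bf\le\min\Big\{P(B),\ \frac1{2|B|}\iint_{B\times B}\{f(y)-f(y')\}^2dy\,dy'\Big\}.
$$
The regular blocks contribute at most $256\,\omega(16/D)^2$ in total. Thus $H^2(P,\bar P)\le C\{\omega(1/D)^2+x/\nu\}$. Binning on the cells leaves $\bar P$ unchanged, so $H(P,P^I)\le2H(P,\bar P)$.

Suppose $B$ has $n_B$ cells. Let $Z_B$ be the squared $h$-distance between their relative lengths and the uniform vector. Comparing $p$ with the vector that splits each $P(B)$ equally among its cells gives
$$
\|\sqrt p-\Pi_D\sqrt p\|^2\le4H^2(P,\bar P)+2\sum_BP(B)Z_B .
$$
Given the block endpoints, the relative lengths are distributed as normalized independent Gamma$(l)$ variables $V_t$. By (3), $Z_B\le4(ln_B)^{-1}\sum_t(\sqrt{V_t}-\sqrt l)^2$. The gamma Chernoff bounds give $\Pr(|\sqrt{V_t}-\sqrt l|>u)\le2e^{-u^2/2}$.

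With $n_0=\lfloor T/D\rfloor$, it follows that conditionally $Ee^{cln_0Z_B}\le2^{n_B}\le4^{n_0}$. By convexity the same bound holds for $\sum P(B)Z_B$. This sum is therefore at most $C(1/l+x/\nu)$ with probability at least $1-e^{-x}$. ∎

Our main theorem follows.

**Theorem 1.** *In the setting of Section 2.1, let $0<\delta<1$ and*
$$
\epsilon_i=\min_{K\le N,\ D\le T}\Big\{\rho_i(K)+\omega_i(1/D)+\sqrt{\frac D{Km}}\Big\}+\sqrt{\frac{\log(4N/\delta)}{\min(m,l)}} .
$$
*With probability at least $1-\delta$, for all $i,j$ we have $H(\hat P_i,P_i)\le C\epsilon_i$ and*
$$
|\hat H_{ij}-H(P_i,P_j)|+|\widehat{TV}_{ij}-TV(P_i,P_j)|\le C(\epsilon_i+\epsilon_j).
$$
*Moreover, suppose that $N$ and the distributions are fixed, and that the reference samples are initial segments of one i.i.d. sequence. If $T=T_m\to\infty$ and $l=l_m\to\infty$ at any rates, both estimates converge almost surely to the true distances as $m\to\infty$.*

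*Proof.* The estimates (1) equal $H(\hat P_i,\hat P_j)$ and $TV(\hat P_i,\hat P_j)$. By the triangle inequality it suffices to bound
$$
H(\hat P_i,P_i)\le\underbrace{h(\hat p_i,p_i)}_{e_1}+\underbrace{H(P_i^I,P_i)}_{e_2}.
$$
Lemma 2 bounds the approximation error $e_2$.

For the estimation error $e_1$, condition on the partition and fix $i,K,D$ and $x\ge1$. Let $S$ consist of the $K$ units nearest to $i$. Put $b=\|\sqrt{p_i}-\Pi_D\sqrt{p_i}\|$ and $a_k=\min_jh(p_i,q_j^k)$.

In (2), take $j$ to attain $a_{k-1}$, and obtain $z$ by rounding $\sqrt{K2^k}\,U_D'(\sqrt{p_i}-\sqrt{q_j^{k-1}})$ toward zero. The resulting $\theta$ satisfies
$$
h^2(\theta,p_i)\le4b^2+\frac{4D}{K2^k},\qquad \log\frac1{\pi(\theta)}\le2\log N+CD+\frac{K2^ka_{k-1}^2}{64}.
$$
Apply Lemma 1 conditionally on the earlier stages, with $x_k=x+J-k+1$. Since $a_k^2\le4\rho_i(K)^2+2\min_{j\in S}h^2(p_j,q_j^k)$, we obtain
$$
a_k^2\le\tfrac14a_{k-1}^2+C\{\rho_i(K)^2+b^2+2^{-k}(D/K+\log N+x_k)\}.
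$$
These inequalities hold for all $k$ with probability at least $1-e^{-x}$.

Iterate them, using $a_0^2\le2$ and $2^J>m/8$, and apply Lemma 1 to the final run on unit $i$. With probability at least $1-2e^{-x}$,
$$
e_1^2\le C\Big\{\rho_i(K)^2+b^2+\frac D{Km}+\frac{\log N+x}m\Big\}. \tag{4}
$$
Lemma 2 bounds $b$. The minimizing $K$ and $D$ are not random, so taking $x=\log(4N/\delta)$ and a union bound over $i$ proves the first claim.

For the last claim, fix $D$. Use Lemma 2 with $x=2\log(lT)$, whose failure probabilities are summable over all pairs $(l,T)$. Use (4) with $K=1$ and $x=2\log m$. The Borel–Cantelli lemma gives $\limsup H(\hat P_i,P_i)\le C\omega_i(1/D)$ almost surely. Now let $D\to\infty$. ∎

## 3 Algorithms for evenly sampled manifolds

### 3.1 Notation

Fix $0<s\le1$, an integer $d\ge1$ and a constant $L$. Let $\mathcal M$ be the class of $(R,P_1,\dots,P_N)$ as in Section 2.1 such that, for all $i$ and $0<u\le1$,
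$$
\omega_i(u)\le Lu^s,\qquad L^{-1}(1+Nu^d)\le\#\{j:H(P_i,P_j)\le u\}\le L(1+Nu^d). \tag{5}
$$
The second condition holds, for suitable $L$, if the units lie on a regular grid in a bi-Lipschitz parametrization by $[0,1]^d$. Counting the units in disjoint balls gives a *packing bound*: for $u\le u'$, a $u$-separated set of units in a ball of radius $u'$ has at most $C(u'/u)^d$ members.

The algorithms below know $s,d,L$, and constants may now depend on them. We take $m$ sufficiently large and $l\ge m$. Write Err for the largest error of the estimates (1), over all pairs and both distances. Write $p_A$ for the average of the $p_j$ over $j\in A$. Define
$$
\epsilon=\min\{(m\log m)^{-s/(2s+1)},(Nm\log m)^{-s/((d+2)s+1)}\},\qquad \epsilon'=\min\{1,\sqrt{\log N/m}\}.
$$
Equivalently, $\epsilon$ solves
$$
\epsilon^{-1/s}=\max(1,N\epsilon^d)\,\epsilon^2m\log m. \tag{6}
$$

### 3.2 An algorithm with cost linear in the number of units

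Let $\lambda=\log(Nm)$, $\bar\epsilon=(\epsilon+m^{-1/2})\lambda$ and $T=\lceil\bar\epsilon^{-1/s}\rceil$. Choose a small constant $\eta$ and then a large constant $\Gamma$.

Start from uniform vectors $q_i$ and $\tau=2$. While $\tau\ge\Gamma\bar\epsilon$, take three fresh batches of $n=\lceil\Gamma m\bar\epsilon^2/\tau^2\rceil$ observations per unit, update the $q_i$ simultaneously as follows, and halve $\tau$.

1. Greedily choose a maximal set of units, called centers, whose vectors $q_i$ are more than $4\tau$ apart in $h$. Attach every unit to a center within $4\tau$. For each center, let $B$ be the set of units within $14\tau$ of it, and perform steps 2–4.
2. Let $w$ be the pooled cell frequencies of $B$ in the first batch, plus $\tau^2/T$ in each cell.
3. Form the matrix $\hat A$ whose rows are the second-batch frequencies of the units in $B$, divided by $\sqrt w$. Let $\Pi$ project onto the span of its leading $k=\lceil C\eta^{-d}\rceil$ right singular vectors, or all of them if there are fewer.
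4. In that span, take an $\eta\tau$-net of constant size for the ball of radius $\tau/\eta$ about $\Pi\sqrt w$. Each net point $y$ gives a candidate $\Psi(\sqrt{(y\sqrt w)_+})$. For each attached unit separately, run Mix on the third batch with the uniform prior on these candidates.

The output $\hat p_i$ is the last $q_i$.

**Theorem 2.** *On $\mathcal M$, with probability at least $9/10$, this algorithm has $\mathrm{Err}\le C(\epsilon+m^{-1/2})\log(Nm)$ and uses $O(NT(m+T\log m))$ operations after binning. A singular value decomposition of a $b\times T$ matrix is counted as $O(bT^2)$ operations.*

*Proof.* We may assume $\bar\epsilon<1$. The rounds use at most $8m/\Gamma\le m$ observations per unit. By Lemma 2 with $D=T$, we may condition on $H(P_i,P_i^I)\le C\bar\epsilon$ for all $i$. The counting and packing bounds then also hold for the $p_i$, at radii above $C\bar\epsilon$.

We show by induction that $h(q_i,p_i)\le\tau$ for all $i$. In the induction, $C$ does not depend on $\eta$ or $\Gamma$. Let $i$ be attached to the center of $B$. Then $B$ contains $S=\{j:h(p_j,p_i)\le\tau/40\}$, and $\{p_j:j\in B\}$ has diameter at most $32\tau$. Hence $|S|\ge c|B|$, and (6) gives
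$$
(1+T/|B|)\lambda/n\le C\tau^2/\Gamma. \tag{7}
$$
Each random bound below fails with probability at most a large negative power of $Nm$, which permits a union bound over units, cells and rounds.

*Weights.* By Bernstein's inequality and (7), the root of each pooled frequency is within $\tau/\sqrt T$ of $\sqrt{p_{Bt}}$. So $p_B\le2w$, and $h(p,w)\le C\tau$ for every mixture $p$ of units in $B$. Since $w_t\ge\tau^2/T$, it follows that $\sum_tp_{jt}/w_t\le CT$ for $j\in B$.

*Noise.* Let $A$ have rows $p_j/\sqrt w$, $j\in B$. The matrix Bernstein inequality (Tropp 2012, Theorem 1.6) concerns independent centered $d_1\times d_2$ matrices $Z$ of norm at most $b$, with $\|\sum EZZ'\|$ and $\|\sum EZ'Z\|$ at most $v$. It gives $\|\sum Z\|\le C(\sqrt{vx}+bx)$ with probability at least $1-(d_1+d_2)e^{-x}$. For $\hat A-A$, with one term per observation, we may take $b=2\sqrt T/(n\tau)$ and $v=C(T+|B|)/n$. By (7), $\|\hat A-A\|^2\le C\tau^2|B|/\Gamma$.

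*Low rank.* Split $B$ into at most $k$ groups of diameter at most $\eta\tau$. Form $A_0$ by replacing each row of $A$ with its group average. If $\sum wf^2=1$ and $j,j'$ share a group, the Cauchy–Schwarz inequality gives
$$
\Big\{\sum(p_j-p_{j'})f\Big\}^2\le2\eta^2\tau^2\sum(p_j+p_{j'})f^2 .
$$
Average over $j'$, sum over $j$ and use $p_B\le2w$. This yields $\|A-A_0\|^2\le8\eta^2\tau^2|B|$. As $A_0$ has rank at most $k$,
$$
\|A(I-\Pi)\|\le2\|\hat A-A\|+\|A-A_0\|\le C\eta\tau\sqrt{|B|}.
$$

*A good candidate.* The vector $y^*=p_S/\sqrt w$ averages $|S|$ rows of $A$, so $\|y^*-\Pi y^*\|\le C\eta\tau$. Also $\|y^*-\sqrt w\|\le C\tau$, because $p_S\le Cw$ and $h(p_S,w)\le C\tau$. Some net point $y$ therefore gives $g=(y\sqrt w)_+$ with $\sum(g-p_S)^2/w\le C\eta^2\tau^2$.

Cells with $p_S\ge w/4$ contribute at most $C\eta^2\tau^2$ to $h^2(g,p_S)$. The other cells have $w$-mass at most $4h^2(p_S,w)\le C\tau^2$. They contribute at most $\sum|g-p_S|\le C\eta\tau^2$, by Cauchy–Schwarz. For small $\eta$, (3) now gives a candidate within $\tau/20$ of $p_i$. Lemma 1 bounds the new squared error by $48\tau^2/400+C_\eta\tau^2/\Gamma\le\tau^2/4$. This completes the induction and bounds Err.

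*Cost.* By the packing bound, each unit lies in $O(1)$ sets $B$. If the new vectors of units $i$ and $j$ are within $7\tau$, their old vectors were within $10\tau$, so $i$ lay in the set $B$ of the old center of $j$. Each old center has $O(1)$ new centers attached to it. Step 1 thus needs $O(1)$ comparisons per unit. A round costs $O(NT^2+NTn)$, and there are $O(\log m)$ rounds. ∎

### 3.3 An algorithm with the optimal rate

To remove the logarithmic loss, we must estimate distances more accurately than a pooled histogram estimates the distributions. We convert counts to Gaussian observations and deconvolve. The conversion is the classical representation of the noncentral chi-squared law: if $X$ is Poisson with mean $z^2/2$, a $\chi^2_{2X+1}$ variable is distributed as $(z+\xi)^2$, with $\xi$ standard normal.

Fix $\gamma>0$, and put $\sigma^{-2}=(\gamma/8)\log m$ and $G=m^{\gamma/4}$. Let $\kappa$ be an even Schwartz probability density whose Fourier transform is supported in $[-1,1]$. Let $U$ have density $\kappa\otimes\kappa$. Define $\kappa^*$ on $\mathbb R^2$ by its Fourier transform $\hat\kappa(\sigma v_1)\hat\kappa(\sigma v_2)e^{|v|^2/2}$, and write $\Phi^*=\Phi*\kappa^*$.

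**Lemma 3.** *For $t\le T$, let $Y_t$ be the coordinatewise absolute value of $z_t+\xi_t$, where the $\xi_t$ are independent $N(0,I_2)$ vectors. Let $\Phi_t$ be even in each coordinate, with $|\Phi_t(z_t+u)-\Phi_t(z_t)|\le\mu_t|u|+\beta|u|^2$ for all $u$. Then, for large $m$,*
$$
E\Phi_t^*(Y_t)=E\Phi_t(z_t+\sigma U)=\Phi_t(z_t)+O(\mu_t\sigma+\beta\sigma^2),
$$
$$
|\Phi_t^*(Y_t)-\Phi_t(z_t)|\le G\{\mu_t(1+|\xi_t|)+\beta(1+|\xi_t|)^2\}. \tag{8}
$$
*With probability at least $1-4e^{-x}$, the sum $\sum_t\Phi_t^*(Y_t)$ is within $CG(\|\mu\|\sqrt x+\beta\sqrt{Tx}+\beta x)$ of its mean.*

*Proof.* The function $\Phi_t^*$ is even in each coordinate, so we may replace $Y_t$ by $z_t+\xi_t$. Convolving $\kappa^*$ with the normal density gives the density of $\sigma U$, which proves the first claim.

By Cauchy–Schwarz and Plancherel's theorem,
$$
\int|\kappa^*(u)|(1+|u|)^2du\le C\|(1+|u|^2)^2\kappa^*\|_2\le C\sigma^{-C}e^{1/\sigma^2}\le G .
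$$
With $\int\kappa^*=1$, this gives (8). By (8), $\Phi_t^*(Y_t)-\Phi_t(z_t)$ splits into two functions of $\xi_t$, one with sub-Gaussian norm at most $CG\mu_t$ and one with sub-exponential norm at most $CG\beta$. Hoeffding's and Bernstein's inequalities finish the proof. ∎

**Theorem 3.** *Let $T=\lceil\epsilon^{-1/s}\rceil$. On $\mathcal M$, each of the following holds with probability at least $9/10$.*

*(a) The estimator of Section 2 has $\mathrm{Err}\le C(\epsilon\sqrt{\log m}+\epsilon')$. This is at most $C\epsilon'$ when $N\ge m^{(d+1/s)/2}$.*

*(b) If $N\le m^\alpha$ for a fixed $\alpha<(d+1/s)/2$, a randomized estimator of the form (1) has $\mathrm{Err}\le C\epsilon$. Here $C$ and the required size of $m$ also depend on $\alpha$.*

*Proof.* Let $K=\lceil N\epsilon^d\rceil$. By (5) and (6), $\rho_i(K)\le C\epsilon$ and $T/(Km)\le2\epsilon^2\log m$. Theorem 1 with $D=T$ proves the first claim of (a). For the second, note that then $\epsilon\le m^{-1/2}$ and $N\ge m$.

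For (b), choose $\gamma>0$ with $\epsilon\ge m^{\gamma-1/2}$. Put $n=Km/10$ and $\tau=\epsilon\log m$. Then
$$
\sigma^2T/n\le C\epsilon^2,\qquad Gm^{-1/2}(\log m)^k=o(\epsilon)\ \text{ for every fixed }k. \tag{9}
$$
Every event used below has probability $1-o(1)$. Lemma 2 gives $H(P_i,P_i^I)\le C\epsilon$ for all $i$, so it suffices to estimate the distances between the $p_i$. Theorem 1, applied to a quarter of each sample, gives vectors $q_i$ with $h(q_i,p_i)\le\tau$.

From each unit, also take four batches of independent Poisson$(m/20)$ sizes and a last batch of size $\lfloor m/10\rfloor$. We analyze these as if the samples were infinite, since the data run out with probability at most $4Ne^{-cm}$.

Consider $K$-sets of units $A,A'$, and put $a=p_A$ and $b=p_{A'}$. Pool one Poisson batch over $A$ and another over $A'$. The chi-squared conversion produces observations $Y_t$ as in Lemma 3, with $z_t=(\sqrt{na_t},\sqrt{nb_t})$.

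*Distances between sets.* Use the first two Poisson batches. For $\Phi(y_1,y_2)=(|y_1|-|y_2|)^2/n$, Lemma 3 applies with $\|\mu\|\le Ch(a,b)/\sqrt n$ and $\beta=C/n$. Take $x=K\log^2m$, which allows a union bound over all pairs of $K$-sets. By (9), $\sum_t\Phi^*(Y_t)$ is within $C\{\epsilon h(a,b)+\epsilon^2\}$ of $h^2(a,b)$. The square root of its positive part, denoted $\tilde h(A,A')$, is thus within $C\epsilon$ of $h(a,b)$.

For $\Phi(y_1,y_2)=|y_1^2-y_2^2|/(2n)$, we have $\|\mu\|\le C/\sqrt n$ and $\beta=C/n$. This gives an estimate $\widetilde{TV}(A,A')$ within $C\epsilon$ of $\|a-b\|_1/2$. We compute each estimate once per unordered pair.

*A short list for each unit.* The set $B_i=\{j:h(q_i,q_j)\le3\tau\}$ contains the $K$ units nearest to $i$ and has true diameter at most $C\tau$. By the packing bound, it splits into $k\le C(\log m)^d$ groups of diameter at most $\epsilon$. By convexity, two $K$-subsets with the same number of members in every group have averages within $C\epsilon$.

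Among the $K$-subsets of $B_i$ that contain $i$, choose a maximal family $\mathcal L_i$ whose members are $C'\epsilon$ apart in $\tilde h$, for a large constant $C'$. Then $|\mathcal L_i|\le(K+1)^k$. By maximality, some $A^*\in\mathcal L_i$ has $h(p_{A^*},p_i)\le C\epsilon$.

*Tests.* For $A,A'\in\mathcal L_i$, form $Y_t$ from the other two Poisson batches. Let $\psi(y_1,y_2)=(y_1^2-y_2^2)/(y_1^2+y_2^2)$, with $\psi(0)=0$. It satisfies $|\psi|\le1$ and $|z|\,|\psi(z+v)-\psi(z)|\le C|v|$. Put
$$
g=(a+b)/2,\qquad u_t=\psi(z_t),\qquad f_t=\psi^*(Y_t),\qquad \bar f_t=Ef_t,\qquad \|f\|_g^2=\sum gf^2 .
$$
Estimate $\sum(p_i-g)f$ by replacing each $p_j$ with its frequencies in the last batch. Declare $A$ the winner if the result is positive, and $A'$ otherwise. Exchanging the two sets reverses the sign, so we may analyze a test involving $A^*$ by taking $A=A^*$.

Since $|z_t|^2=2ng_t$, Lemma 3 and (9) give $\|\bar f\|_\infty\le1$ and $\|\bar f-u\|_g\le C\epsilon$. Using $a-g=gu$ and (3),
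$$
\sum(p_i-g)\bar f=\sum gu\bar f+\sum(p_i-a)\bar f\ge\|u\|_g^2-C\epsilon\|u\|_g-C\epsilon^2\ge\tfrac14h^2(a,b)-C\epsilon^2. \tag{10}
$$

There are two sources of noise. We bound both with $x=(\log m)^{d+2}$, which allows a union bound over all tests.

First, $i$ belongs to both sets, so $p_i\le Kg$. Lemma 3 therefore applies to $\Phi_t=(p_{it}-g_t)\psi$ with $\beta=0$ and $\mu_t=C|\sqrt{p_{it}}-\sqrt{g_t}|/\sqrt m$. Hence
$$
\Big|\sum(p_i-g)(f-\bar f)\Big|\le CG\tau\sqrt{x/m}=o(\epsilon^2).
$$

Second, $\|f\|_\infty\le G$, and $\max_t|\xi_t|^2\le2x$ except with probability $Te^{-x}$. On that event (8) gives $\|f\|_g^2\le CG^2\tau^2x$. The same bound holds for $\sum p_if^2\le2\|f\|_g^2+2G^2h^2(p_i,g)$. By Bernstein's inequality, the last batch adds an error of at most $CG(\tau x/\sqrt m+x/m)=o(\epsilon^2)$.

By (10), $A^*$ therefore beats every $A'$ with $h(p_{A^*},p_{A'})>C\epsilon$.

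*Selection.* Score each member of $\mathcal L_i$ by its largest $\tilde h$-distance to a set that beats it, or by zero if there is none. Let $A_i$ have the lowest score. The score of $A^*$ is at most $C\epsilon$. If $A_i\ne A^*$, one of them beats the other, so $\tilde h(A_i,A^*)\le C\epsilon$. In either case $h(p_{A_i},p_i)\le C\epsilon$.

The matrices $\tilde h(A_i,A_j)/\sqrt2$ and $\widetilde{TV}(A_i,A_j)$ thus have all errors at most $C\epsilon$. Finally, choose probability vectors $\hat p_i$ that minimize the largest discrepancy between (1) and these two matrices. The vectors $p_i$ achieve a discrepancy of $C\epsilon$, so $\mathrm{Err}\le C\epsilon$. ∎

## 4 Lower bounds

**Theorem 4.** *Let $L\ge L_0(d)$, let $m$ be sufficiently large, and let $N\ge2$. Consider any possibly randomized estimator of the Hellinger distance matrix, or of the total variation distance matrix, even one that knows $R$. On some member of $\mathcal M$, its largest error is at least $c(\epsilon+\epsilon')$ with probability at least $1/4$. If each entry is computed from $R$ and the two samples concerned, the same holds with the bound $c(m\log m)^{-s/(2s+1)}$.*

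*Proof.* Let $R$ be uniform on $[0,1]$, and put $e(y)=\sqrt2\sin\pi y$. Functions $\phi_0,\dots,\phi_d$ on $[0,1]$ define a distribution as follows. Draw $k$ uniformly from $\{0,\dots,d\}$, draw $Y$ with density $e^2$, and draw a bit $X$ with mean $\sin^2\phi_k(Y)$. Report $(2k+X+Y)/(2d+2)$. The root density consists of the pieces $\sqrt2e|\cos\phi_k|$ and $\sqrt2e|\sin\phi_k|$, which vanish where they meet.

Use the maximum norm on $[0,1]^d$. Choose points $u_1=0$, $u_2=(1,\dots,1)$, $u_3,\dots,u_N$ that are $cN^{-1/d}$-separated and $CN^{-1/d}$-dense, for instance by adding farthest points. For $k\ge1$, the unit at $u$ has the constant function $\phi_k=(1+u^{(k)})/2$.

*Case 1: $\epsilon\ge\epsilon'$.* Let $a=c_0\epsilon$, with $c_0$ small, and let $M=\lceil\epsilon^{-1/s}\rceil$. Then $M\le m^C$. Let $b_t$ be the tent of height one on $[(t-1)/M,t/M]$. For i.i.d. variables $Z_t$, put
$$
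\Delta=a\sum_{t\le M}Z_tb_t,\qquad \phi_0=\phi^\circ(u)+(1-|u|/a)_+\Delta .
$$
We take $\phi^\circ(u)=\pi/4$ for total variation and $\phi^\circ(u)=|u|$ for Hellinger distance.

We now choose two laws for $Z_t$. The function $W(z)=\{\sin(z/2)/(z/2)\}^4$ is the characteristic function of a symmetric variable $\zeta$ with $|\zeta|\le2$. It satisfies $|W(z)|\le Ce^{2|\Im z|}(1+|z|)^{-4}$. Let $g$ be entire and bounded on horizontal strips. Integrating $W(z)g(z)/\sin\pi z$ around the strip $|\Im z|\le y$ gives
$$
\Big|\sum_{k\in\mathbb Z}(-1)^kW(k)g(k)\Big|\le Ce^{-y}\sup_{|\Im z|\le y}|g(z)|,\qquad y\ge1. \tag{11}
$$
Taking $g=1$ and $y\to\infty$ shows that $W$ has equal mass on the even and odd integers. Let $\pi_0,\pi_1$ be these two parts, normalized. They have finite variance. Their first absolute moments differ, since Abel summation gives
$$
\sum_k(-1)^k|k|W(k)=-E\frac1{2\cos^2(\zeta/2)}<0 .
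$$

Under either law, $M^{-1}\sum Z_t^2\le C$ with probability $1-o(1)$. On this event $\|\Delta\|_2\le Ca$ and $\|\Delta'\|_2\le CaM$. Hence $\omega_i(v)\le C\{v+a\min(1,Mv)\}\le Cv^s$ and $H(P_i,P_j)\asymp|u_i-u_j|$. The configuration therefore lies in $\mathcal M$.

Direct expansion gives, in the two respective constructions,
$$
TV(P_1,P_2)=\text{const}+\frac1{d+1}\int e^2|\Delta|+O(a^2),\qquad H^2(P_1,P_2)=\text{const}-\frac{\sin1}{d+1}\int e^2|\Delta|+O(a^2).
$$
By Chebyshev's inequality, $a^{-1}\int e^2|\Delta|\to E|Z_1|/2$ in probability. So the distance concentrates on two ranges at least $ca$ apart under $\pi_0$ and $\pi_1$.

It remains to show that the two laws of the data are close. At most $n=Cm\max(1,N\epsilon^d)$ observations come from perturbed units. Condition on all the pairs $(k,Y)$, whose law does not involve the $Z_t$. Except with probability $Me^{-cn/M}$, which is $o(1)$ by (6), each $Z_t$ affects at most $4n/M$ bits.

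Let $g(z)$ be the probability of an event concerning these bits when $Z_t=z$. It is entire. Since $|\cos w|^2+|\sin w|^2=\cosh(2\Im w)\le e^{2(\Im w)^2}$, we have $|g(z)|\le\exp\{8na^2(\Im z)^2/M\}$. Apply (11) with $y=M/(16na^2)$. The groups of bits are conditionally independent, so the laws of the data are within total variation
$$
CM\exp\{-M/(32na^2)\}+o(1).
$$
By (6), $M/(na^2)\ge\log m/(Cc_0^2)$, so this is $o(1)$ for small $c_0$. An estimator with error below $ca/2$ with probability above $3/4$ throughout $\mathcal M$ would distinguish the two laws, which is impossible.

For the two-sample claim, only units 1 and 2 are observed. The same argument then applies, for every $N$, with $n=m$ and $(m\log m)^{-s/(2s+1)}$ in place of $\epsilon$.

*Case 2: $\epsilon<\epsilon'$.* Let $a=c_0\epsilon'$. Then $Na^d\to\infty$. This is immediate if $N\ge m^d$. Otherwise $\epsilon<\sqrt{d\log m/m}$, and it follows from (6).

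Take $\phi_0=\pi/4$ for all units. Both distances are now comparable to $|u_i-u_j|$, and the chi-squared divergence is at most $C|u_i-u_j|^2$. Each $u_i$ has of order $Na^d$ points at distance between $a$ and $3a$. A maximal matching therefore contains at least $cN$ such pairs.

Under the alternative, choose one of these pairs uniformly and exchange its two distributions. As $N^{-1/d}=o(a)$, this changes the distance from either unit to its original nearest neighbor by at least $ca$. The pairs are disjoint, so the chi-squared divergence of the alternative from the original law of the data is at most
$$
\frac{(1+Ca^2)^{2m}-1}{cN}\le\frac{N^{Cc_0^2}-1}{cN}.
$$
This tends to zero for small $c_0$, and the same testing argument completes the proof. ∎

## 5 Conclusions

The units of a statistical manifold can be pooled for distance estimation even though their neighbors are unknown. The resulting estimates remain Euclidean and Manhattan distances, and the estimator of Section 2 is strongly consistent however fast the partition is refined. On evenly sampled smooth manifolds with $N$ a positive power of $m$, pooling improves on every two-sample method by a power of $m$.

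Some questions remain. When $N=m^{(d+1/s)/2-o(1)}$ lies just below the threshold, our upper and lower bounds differ by a factor of at most $\sqrt{\log m}$. The estimators of Theorems 1 and 3 take exponential time, and the algorithm of Theorem 2 loses a logarithmic factor and has large constants, so a practical method with the exact rate is still needed. We have also assumed independent observations and a separate reference sample. Serially dependent data, such as smart meter readings, require further work.
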